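# Global Convergence and Optimal Rates for Learning under Commission and Omission Event Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recorded event streams often contain time windows in which true events are lost and false events appear. For mixtures of temporal point processes, Zhang, Fang and Yu (2025) obtained local convergence of a weighted algorithm to an error of order $\sqrt H\{(NL)^{-1/2}+\eta+L^{-1}\}$. Here $N$ streams are observed for $L$ periods, $H$ is the parameter dimension, and $\eta$ is the contaminated fraction of time. We give a polynomial-time algorithm that converges linearly from any starting point, for every $\eta<1/2$, even if the windows are placed adversarially. With $m$ windows per stream, its error is of order $\sqrt{H/(NL)}+\sqrt{m/L}$, apart from a term exponentially small in $L$. Consistent estimation is therefore possible at a fixed contamination fraction. A finer bound charges each window only the square root of its length, times an iterated logarithm. Lower bounds show that these rates are minimax optimal in the regimes we specify, and that the iterated logarithm is necessary.

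## 1 Introduction

Purchases, medical records and television viewing logs are all stored as streams of time-stamped events. Their users tend to fall into groups with daily or weekly routines. These routines are interrupted from time to time. A recorder may fail for a month, or a holiday may change a household's behavior for a week. Such interruptions create omission and commission outliers (Liu and Hauskrecht, 2021), and they occupy whole intervals of time.

Two lines of work are relevant. The first concerns point processes. Zhang, Fang and Yu (2024) cluster streams when some entire streams are outliers. Baraud and Romon (2026) estimate Poisson intensities when few points have been added or removed. The closest work is Zhang, Fang and Yu (2025), called ZFY below, which allows arbitrary changes inside random windows of every stream. Their Theorem 4 gives local linear convergence up to the error

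$$O_p\Big(\sqrt H\Big\{\frac1{\sqrt{NL}}+\eta+\frac1L\Big\}\Big),\tag{1}$$

provided that $\eta$ is small compared with the gap between the classes.

The second line is general robust statistics. If a fraction $\eta$ of independent observations is corrupted, an error of order $\eta$ is unavoidable (Chen, Gao and Ren, 2018). If the corruption affects a fraction $\eta$ of given batches of size $b$, the error falls to $\eta/\sqrt b$ (Qiao and Valiant, 2018). Jain and Orlitsky (2020) and Chen, Li and Moitra (2020) approach this rate in polynomial time. These results suggest that long windows should be cheap. They do not treat windows of unknown and unequal lengths, or dependent events.

We have three goals: (i) to remove the need for a good starting point and for a small $\eta$; (ii) to remove the terms $\eta$ and $1/L$ from (1); and (iii) to find the true cost of a window.

Our method turns the score of each period into random signs. It adds the signs along a binary tree and clips the sum at every node. A window can then move the result by little more than the square root of its length. The clipped sum is also exactly a weighted score with predictable weights, so clipping creates no bias at the true parameter.

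The contributions are the following.

(a) We prove global linear convergence with the optimal breakdown point $1/2$. The result covers possibly misspecified Poisson models and well-specified Hawkes models.

(b) The error bound depends on the individual window lengths, which the algorithm need not know. For example, if one window covers 40% of every stream, (1) does not tend to zero, whereas our error is $O(\sqrt{H/(NL)}+L^{-1/2})$.

(c) We prove lower bounds that match, up to constants, for Poisson models of fixed dimension. At fixed $\eta$ they also match in the dimension.

| Scope | Result | Explanation |
|---|---|---|
| Effect of clipping | Theorem 1 | no bias at the true parameter |
| | Theorem 2 | square-root influence of a window |
| Estimation and labels | Theorem 3, Corollary 1 | global linear convergence and rates |
| Optimality | Theorem 4 | minimax lower bounds |

Section 2 sets up the problem, Section 3 gives the method, and Section 4 states the theory. Section 5 concludes. All proofs are in the supplement.

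**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\circ$ for the entrywise product, and $\operatorname{LL}(x)=\log\log(16+x)$. Positive constants $c,C$ may change from line to line.

## 2 Preliminary

### 2.1 Data Description

We observe $N$ finite sets of event times $S_1,\dots,S_N\subset[0,T_0)$, where $T_0=LT$. The interval $[(l-1)T,lT)$ is period $l$. Each $S_n$ is a corrupted copy of a clean stream $S_n^\circ$, and the clean streams are independent.

### 2.2 Event Outliers

An adversary sees all the clean streams. In each stream it chooses finitely many disjoint intervals, called *windows*, and inside them it deletes and inserts any number of events. It does not see the random choices of the algorithm. This includes the random windows of ZFY.

Let $\mathcal W$ be the collection of all windows in all streams, and put $\ell_W=1+|W|/T$. We use $m,\eta,\omega$ for positive upper bounds on three averages:

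$$\frac{|\mathcal W|}{N}\le m,\qquad \frac1{NT_0}\sum_{W\in\mathcal W}|W|\le\eta,\qquad \frac1{NL}\sum_{W\in\mathcal W}\sqrt{\ell_W}\le\omega.\tag{2}$$

### 2.3 Clustering Problem

The streams form $K$ unknown classes $\mathcal C_1,\dots,\mathcal C_K$, which we regard as fixed. Clean streams in class $k$ share a law, described by a parameter $B_k^*\in\mathbb R^H$. The task is to recover the classes and the parameters.

### 2.4 Challenges

The fraction $\eta$ alone does not determine the difficulty. Take a Poisson stream of rate $\tau$ and an independent one of rate $\delta$. Put a very short window around each point of the second stream, and insert that point into the first. The windows are random and have arbitrarily small total length. Yet the result has exactly the law of a clean stream of rate $\tau+\delta$.

Thus (1) needs a restriction on the number of windows. Its proof bounds the inter-event gaps ending in the windows by the total window length, which leaves out one boundary gap per window. We compare with (1) when $m=O(1+\eta L)$, that is, when $m/L$ is no larger in order than the terms already in (1).

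There are two further difficulties. First, no single block length suits windows of very different lengths. Second, clipping a skewed score creates bias, and raising the thresholds to suppress this bias costs logarithmic factors.

## 3 Multiscale Weighted Clustering Approach

### 3.1 Framework

We use the two working models of ZFY, with a parameter $B$ in a set $\Theta\subset\mathbb R^H$. Let $\kappa$ be a vector of $T$-periodic basis functions, and let $f$ be a vector of kernel basis functions.

- *Non-homogeneous Poisson process:* $\lambda_B(s)=\langle B,\kappa(s)\rangle$.
- *Self-exciting (Hawkes) process:* $\lambda_B(s)=\langle B,x(s)\rangle$, where $x(s)=\big(\kappa(s),\sum_{s'\in S,\,s'<s}f(s-s')\big)$.

### 3.2 Weight Function

We first define a bounded score for each period. Let $M=\lceil2\Omega T\rceil$, with $\Omega$ as in Assumption 3 below. Let $S_{[l]}$ be the events of a stream in period $l$. For the Poisson model, put

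$$y_l(B)=\frac1R\Big[\mathbf 1\{|S_{[l]}|\le M+1\}\sum_{s\in S_{[l]}}\frac{\kappa(s)}{\lambda_B(s)}-\mathbf 1\{|S_{[l]}|\le M\}\int_0^T\kappa\Big].\tag{3}$$

The two thresholds differ by one in order to use the Poisson identity of Chen (1975).

For the Hawkes model we truncate the least-squares score (cf. Reynaud-Bouret and Schbath, 2010). For $s$ in period $l$, let $\chi(s)$ indicate that $[(l-2)T,s)$ contains at most $M$ events, and put

$$y_l(B)=\frac1R\Big[\sum_{s\in S_{[l]}}\chi(s)x(s)-\int_{(l-1)T}^{lT}\chi(s)x(s)\lambda_B(s)\,ds\Big].\tag{4}$$

In both cases the constant $R$ is chosen so that $y_l(B)\in[-1,1]^H$ for every stream and every $B\in\Theta$. For (3), we take $R=\kappa_{\max}\{(M+1)/\tau+T\}$.

Next we apply ordinary randomized rounding. Draw independent uniform variables $U_{l,h}$ on $[-1,1]$. Set $\xi_{l,h}(B)=1$ if $U_{l,h}\le y_{l,h}(B)$, and $\xi_{l,h}(B)=-1$ otherwise.

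Finally, fix a reference length $\ell_0\ge1$, with default $\ell_0=1$, and a constant $a\ge8$. Define

$$\psi(\ell)=\sqrt{\ell\,\log\big(e+|\log_2(\ell/\ell_0)|\big)},\qquad r_i=a\,\psi(2^i).$$

For a single sign let $\Phi(\xi)=\xi$. For a string of $2^i$ signs with halves $\xi',\xi''$, let

$$\Phi(\xi',\xi'')=\max\big\{-r_i,\ \min\{r_i,\ \Phi(\xi')+\Phi(\xi'')\}\big\}.\tag{5}$$

Bounds on partial sums at all scales are familiar from Davies and Kovac (2001) and Dümbgen and Spokoiny (2001). Here we enforce them recursively.

For a block of $b=2^i$ consecutive periods, the *block score* $V(B)\in\mathbb R^H$ has as its $h$-th coordinate $b^{-1}$ times $\Phi$ of the signs $\xi_{l,h}(B)$ in the block. The next lemma identifies it as a weighted score. It is an instance of the discrete Clark–Ocone formula (see Privault, 2008).

**Lemma 1.** *There are functions $w_l$ with values in $[0,1]$ such that, for all $\xi\in\{-1,1\}^b$,*

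$$\Phi(\xi)=\sum_{l=1}^b w_l(\xi_1,\dots,\xi_{l-1})\,\xi_l.$$

The algorithm computes only (5). The weights are used in the analysis.

### 3.3 Computation

The tuning constants $a,A,lr,\theta,p,\varsigma$ are specified in Section B. They do not depend on $N$, $L$ or the windows.

**Aggregation of blocks.** We use the spectral filter of Diakonikolas et al. (2017), which has breakdown point $1/2$ (Zhu, Jiao and Steinhardt, 2020). Given $V_1,\dots,V_J$ and a level $\sigma$, start with weights $c_j=1$ and repeat the following steps.

1. Compute the weighted mean $\bar V$ and $\Sigma=J^{-1}\sum_jc_j(V_j-\bar V)(V_j-\bar V)^\top$.
2. If $\|\Sigma\|\le\sigma^2/p$, return $\bar V$.
3. Otherwise take a top unit eigenvector $v$, put $z_j=\langle v,V_j-\bar V\rangle^2$, and multiply each $c_j$ by $1-z_j/\max_{i:c_i>0}z_i$. If all weights vanish, return $0$.

**Update of $B$.** The procedure $\mathrm{Fit}$ takes a list of streams and writes their periods in one sequence, of length $Q$. Scores are computed within each stream, and the $U_{l,h}$ are drawn once per call. It starts at any fixed $B^{(0)}\in\Theta$.

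At step $t$, let $\rho_t=\rho_0(1-\theta)^t$, and let $b_t$ be the least power of two that is at least $A/\rho_t^2$. Form the first $J_t=\lfloor Q/b_t\rfloor$ blocks of length $b_t$. Apply the filter, at level $3\varsigma\rho_t$, to their block scores at $B^{(t)}$. With its output $\hat g_t$, set

$$B^{(t+1)}=\Pi_\Theta\,\mathrm{Rd}_t\big(B^{(t)}+\Pi_{\rho_t}(lr\cdot\hat g_t)\big).\tag{6}$$

Here $\Pi_\Theta$ projects onto $\Theta$, and $\Pi_\rho$ projects onto the ball of radius $\rho$ about zero. The map $\mathrm{Rd}_t$ rounds to the nearest point of $(\theta\rho_t/\sqrt H)\mathbb Z^H$. When $J_t=0$ the procedure stops, and all later iterates equal the last one.

Update (6) is a form of robust gradient descent (Prasad et al., 2020). Filtering block averages also appears in Diakonikolas, Kane and Pensia (2020).

**Estimation of the classes.** We cluster single-stream estimates by the rule of Ester et al. (1996). The numbers $\pi_{low}$, $\rho_0$ and $d$ come from the assumptions below.

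> **Algorithm 1.** Put $N'=\lceil\pi_{low}N/2\rceil$.
> 1. Run $\mathrm{Fit}$ on each stream alone, obtaining $\check B_1,\dots,\check B_N$.
> 2. Call $n$ a *core* if at least $N'$ of these estimates lie within $d/5$ of $\check B_n$. Join two cores when their estimates are within $d/5$. The connected components are the groups $\hat{\mathcal C}_k$. Other streams stay unlabelled.
> 3. Put each group in uniformly random order, and run $\mathrm{Fit}$ on its first $N'$ streams. Denote the iterates by $B_k^{(t)}$.

Each call to $\mathrm{Fit}$ takes $O(\log(2Q))$ steps, and each filter round sets at least one more weight to zero. Hence the algorithm uses polynomially many score evaluations, eigenvector computations and convex projections.

## 4 Theoretical Results

We begin with the conditions used in the analysis.

**Assumption 1.** Every class contains at least $\pi_{low}N$ streams, where $\pi_{low}>0$.

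**Assumption 2.** The set $\Theta$ is convex and compact, with diameter at most $\rho_0$.

These correspond to the first two assumptions of ZFY.

**Assumption 3.** For constants $0<\tau<\Omega$, one of the following holds.

(P) Class $k$ is Poisson with a $T$-periodic intensity $\lambda_k^*$. The functions $\lambda_k^*$ and $\lambda_B$, $B\in\Theta$, take values in $[\tau,\Omega]$. We have $|\kappa_h|\le\kappa_{\max}$ and $\gamma_-I\preceq\int_0^T\kappa\kappa^\top\preceq\gamma_+I$, with $\gamma_->0$. The target $B_k^*$ maximizes $\mathcal L_k(B)=\int_0^T(\lambda_k^*\log\lambda_B-\lambda_B)$ over $\Theta$, and $\nabla\mathcal L_k(B_k^*)=0$.

(H) Class $k$ is a Hawkes process with parameter $B_k^*\in\Theta$, started from an empty history. Its baseline lies in $[\tau,\Omega]$. Its kernel is nonnegative, with integral at most $\bar r<1$. Each of the families $\kappa$ and $f$ is bounded and linearly independent in $L^2[0,T]$, and $f$ vanishes outside $(0,T]$.

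Case (P) allows misspecification. Its zero-gradient condition holds if the model is correct or the maximizer is interior. Case (H) does not require a bounded conditional intensity.

**Remark 1.** Let $\phi$ consist of the indicators of $H$ equal bins, or of periodic cubic B-splines with equally spaced knots. Let $O$ be the orthogonal cosine matrix, whose entries are at most $\sqrt{2/H}$ in size. Then $\kappa=\sqrt H\,O\phi$ spans the same space, has $\kappa_{\max}\le\sqrt2$, and has $\gamma_\pm$ independent of $H$.

**Assumption 4.** For $k\ne k'$, $\|B_k^*-B_{k'}^*\|\ge d>0$.

In case (P) this follows from the likelihood gap assumed by ZFY, because $\nabla^2\mathcal L_k$ is bounded.

**Assumption 5.** Fix $\eta_{\max}\in(0,1/2)$. Call a stream *regular* if it has at most $c_0L$ windows and their total length is at most $\eta_{\max}T_0$. At most $c_0N$ streams are irregular.

Here $c_0>0$ is a sufficiently small constant, determined by the other constants in the assumptions. Irregular streams may be entirely arbitrary. The bound $1/2$ cannot be relaxed: streams of rate $\tau$ on the first half of the horizon and $\Omega$ on the second would be compatible with both rates.

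All constants below depend only on $T$ and the constants in Assumptions 1–5. In case (P) they are independent of $H$. In case (H) they may also depend on the bases.

Consider the sequence of $Q$ periods formed from independent clean streams of one class, with target $B^*$. Let $\mathcal F_l$ be generated by its first $l$ periods and their rounding variables. Put $g_l(B)=\mathbb E[y_l(B)\mid\mathcal F_{l-1}]$. For blocks of length $b$, let $\bar g_j(B)$ be the average of $g_l(B)$ over block $j$, and let $V_j^\circ(B)$ be the clean block score.

**Lemma 2.** *Under Assumptions 2 and 3, there are constants $0<\alpha<\beta$ and $\sigma_0$, and nonrandom maps $g,e:\Theta\to\mathbb R^H$, with the following properties.*

*(S1) For all $B$, $\langle g(B),B^*-B\rangle\ge\alpha\|B-B^*\|^2$ and $|g_{l,h}(B)|\le e_h(B)$. Both $\|g(B)\|$ and $\|e(B)\|$ are at most $\beta\|B-B^*\|$.*

*(S2) For all $B$, $\mathbb E[y_l(B)y_l(B)^\top\mid\mathcal F_{l-1}]\preceq\sigma_0^2I$.*

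*(S3) For every $\vartheta>0$ there is $b_0\ge1$ such that, if $b,L\ge b_0$ and $1\le J\le Q/b$, then with probability at least $1-e^{-J}$,*

$$\frac1J\sum_{j=1}^J\|\bar g_j(B)-g(B)\|\le\vartheta\|B-B^*\|\quad\text{for all }B\in\Theta.$$

The first two theorems describe the effect of clipping without and with outliers. Put $\nu(a)=4\sum_{j\ge0}(e+j)^{-a^2/8}$, which tends to zero as $a\to\infty$.

**Theorem 1.** *Under Assumptions 2 and 3, $\mathbb E[V_j^\circ(B^*)\mid\mathcal F_{(j-1)b}]=0$. Moreover, fix $B\in\Theta$ with $\|B-B^*\|\le\rho$, and let $a\ge\max\{8,4\beta\rho\sqrt b\}$. Then $X_j=V_j^\circ(B)-\bar g_j(B)$ satisfies*

$$\mathbb E[X_jX_j^\top\mid\mathcal F_{(j-1)b}]\preceq\Big\{\frac{2(\sigma_0^2+1)}b+2\nu(a)\beta^2\rho^2\Big\}I.$$

The bias caused by the weights is thus a small multiple of the current error. It leaves no additive term such as $1/L$.

**Theorem 2.** *If two sign strings agree outside a family $\mathcal I$ of integer intervals, then*

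$$|\Phi(\xi)-\Phi(\xi')|\le Ca\sum_{I\in\mathcal I}\psi(|I|),$$

*where $C$ is absolute.*

A window can be handled either by clipping or by the filter. We therefore define the contamination error by the best division of the windows between the two:

$$\mathcal E=\min_{\mathcal W=\mathcal W_1\sqcup\mathcal W_2}\Big\{\frac{\sqrt H}{NL}\sum_{W\in\mathcal W_1}\psi(\ell_W)+\sqrt{\frac{|\mathcal W_2|}{NL}}\Big\}.\tag{7}$$

**Theorem 3 (main result).** *Under Assumptions 1–5 there are constants $c,C$, independent of $\ell_0$, such that the following holds for $L\ge CH$ and $u\ge1$. With probability at least $1-Ke^{-u}-e^{-cL}$, Algorithm 1 finds exactly $K$ groups and, after relabelling, for all $k$ and all $t\ge0$,*

$$\|B_k^{(t)}-B_k^*\|\le\underbrace{\rho_0(1-\theta)^t}_{\text{optimization}}+C\Big(\underbrace{\sqrt{\frac{H+u}{NL}}}_{\text{sampling}}+\underbrace{\mathcal E}_{\text{windows}}+\underbrace{e^{-cL}}_{\text{labels}}\Big).\tag{8}$$

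*On the same event, at most $Ne^{-2cL}$ regular streams are mislabelled or unlabelled. If $N\le e^{cL}$, every regular stream is labelled correctly and the last term of (8) can be dropped.*

The starting point is arbitrary, and no inequality links $\eta_{\max}$ to the gap between the classes. The next result expresses $\mathcal E$ through the budgets in (2).

**Corollary 1.** *The following bounds may be substituted in (8).*

*(a) For every $\ell_0$, $\mathcal E\le\sqrt{m/L}$.*

*(b) For $\ell_0=1$, $\mathcal E\le C\sqrt H(\eta+m/L)$.*

*(c) For $\ell_0=1+\eta L/m$, $\mathcal E\le C\sqrt H\big(\sqrt{\eta m/L}+m/L\big)$.*

*(d) For $\ell_0=1$, $\mathcal E\le C\min\big\{\sqrt\omega,\ \omega\sqrt{H\operatorname{LL}(L\wedge\omega^{-1})}\big\}$.*

Part (b) recovers the rate (1) when $m=O(1+\eta L)$. Part (a) gives consistency at fixed $\eta$ whenever $m=o(L)$, $H=o(NL)$ and $L\to\infty$. The default algorithm attains (a), (b) and (d) simultaneously. Only (c) uses knowledge of the budgets.

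For the lower bounds, take $K=1$ and the well-specified Poisson model with the bin basis of Remark 1. Let $\Theta=\{B:\tau\le\lambda_B\le\Omega\}$. Let $\mathcal A(\eta,m)$ be the contaminations that satisfy Assumption 5 and the first two bounds in (2). Define $\mathcal A(\omega)$ in the same way with the third bound.

The minimax error $\mathcal R(\mathcal A)$ is the infimum of the numbers $r$ for which some estimator has $\mathbb P(\|\hat B-B^*\|>r)\le0.1$, for all $B^*\in\Theta$ and all contaminations in $\mathcal A$.

**Theorem 4.** *Let $NL\ge H$.*

*(a) For $0<\eta\le\eta_{\max}$ and $1\le m\le c_0L$,*

$$\mathcal R(\mathcal A(\eta,m))\ge c\Big(\sqrt{\frac H{NL}}+\sqrt{\frac{\eta m}L}+\frac mL\Big).$$

*This holds even if the windows must be independent of the clean events. If $m\ge\log(10N)$, one may further require that the streams be contaminated independently and that each stream obey both budgets.*

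*(b) For $0<\omega\le c_0$,*

$$\mathcal R(\mathcal A(\omega))\ge c\Big(\sqrt{\frac H{NL}}+\min\{\sqrt\omega,\omega\sqrt H\}+\omega\sqrt{\operatorname{LL}(L\wedge\omega^{-1})}\Big).$$

Suppose that $L\ge CH$ and $N\le e^{cL}$. Theorems 3 and 4 then give the following rates, up to constant factors:

$$\begin{aligned}
\mathcal R(\mathcal A(\eta,m))&\asymp\sqrt{H/(NL)}+\sqrt{m/L}&&\text{for fixed }\eta,\text{ uniformly in }H,\\
\mathcal R(\mathcal A(\eta,m))&\asymp(NL)^{-1/2}+\sqrt{\eta m/L}+m/L&&\text{for fixed }H,\text{ uniformly in }\eta,\\
\mathcal R(\mathcal A(\omega))&\asymp(NL)^{-1/2}+\omega\sqrt{\operatorname{LL}(L\wedge\omega^{-1})}&&\text{for fixed }H.
\end{aligned}$$

The term $\sqrt{\eta m/L}$ is the batch rate of Qiao and Valiant at the average window length $\eta L/m$. The iterated logarithm has no counterpart at a single batch size. It arises because the adversary can use many lengths at once.

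## 5 Conclusion

The damage done by commission and omission outliers is governed by the square roots of the window lengths. Recursive clipping attains this dependence, together with global convergence and breakdown point $1/2$.

The results have some limits. They concern a new algorithm and do not show that the algorithm of ZFY attains these rates. The clustering stage needs $L\ge CH$. The tuning constants depend on the constants in the assumptions, and we have not tested them numerically. The Hawkes result requires a correct model with a compactly supported kernel. Finally, the bounds for $\mathcal A(\eta,m)$ need not match when $H\to\infty$ and $\eta\to0$ together, and those for $\mathcal A(\omega)$ can differ by the iterated-logarithm factor when $H$ grows.

---

# Supplementary Material

Sections A–C prove the theorems. Section D proves the supporting lemmas.

We use three properties of $\psi$. For $1\le x\le y$, the logarithmic factors in $\psi(x)^2$ and $\psi(y)^2$ are within a factor $1+\log_2(y/x)$ of each other. Hence, with an absolute constant $C$,

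$$\psi(x)\le C\psi(y),\qquad \frac{\psi(y)}y\le C\,\frac{\psi(x)}x,\qquad\sum_{i\ge0:\,2^i\le y}\psi(2^i)\le C\psi(y).\tag{9}$$

## A Proof of Theorems 1–2

**Proof of Theorem 1.** Number the periods of the block $1,\dots,b$, and condition on its past throughout. Independent rounding of the coordinates and (S2) give

$$\mathbb E[\xi_l\mid\mathcal F_{l-1}]=g_l,\qquad \mathbb E[\xi_l\xi_l^\top\mid\mathcal F_{l-1}]\preceq(\sigma_0^2+1)I.$$

Apply Lemma 1 to each coordinate. We obtain $\mathcal F_{l-1}$-measurable vectors $w_l\in[0,1]^H$ such that

$$X_j=\frac1b\sum_lw_l\circ(\xi_l-g_l)-\frac1b\sum_l(\mathbf 1-w_l)\circ g_l.\tag{10}$$

The first term is a sum of martingale differences, and its second-moment matrix is at most $(\sigma_0^2+1)I/b$. At $B=B^*$ every $g_l$ vanishes by (S1). This proves the first assertion.

We next show that $\mathbb E(1-w_{l,h})\le\nu(a)$. Fix $l$ and $h$. In coordinate $h$, keep the signs before position $l$ and replace the others by independent fair signs. Every sign in this hybrid string has conditional mean at most $\beta\rho$ in size.

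Let $Y_i$ be the value before clipping at the ancestor of $l$ that has $2^i$ leaves. By Lemma 1 applied to its two children, $Y_i$ is a sum of $2^i$ signs with predictable weights in $[0,1]$. Its predictable part has size at most

$$2^i\beta\rho\le a2^{i/2}/4\le r_i/4.$$

Since also $2\le r_i/4$, the Azuma–Hoeffding inequality gives

$$\mathbb P(|Y_i|>r_i-2)\le2\exp\Big(-\frac{r_i^2}{8\cdot2^i}\Big)=2\big(e+|i-\log_2\ell_0|\big)^{-a^2/8}.$$

These probabilities sum to at most $\nu(a)$. If none of the events occurs, a flip of sign $l$ passes through all its ancestors without clipping. In that case the difference $D_l$ in the proof of Lemma 1 equals one. That proof shows that $D_l\in[0,1]$ and that $w_{l,h}$ is the mean of $D_l$ over the fair signs. The claim follows.

By Jensen's inequality and (S1), the expected squared norm of the second term of (10) is at most

$$\frac1b\sum_l\sum_he_h(B)^2\,\mathbb E(1-w_{l,h})\le\nu(a)\beta^2\rho^2.$$

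Combine the two terms using $(x+y)(x+y)^\top\preceq2xx^\top+2yy^\top$. ∎

**Proof of Theorem 2.** An interval $I$ is a disjoint union of dyadic intervals, with at most two of each length. Changing the signs in a dyadic interval of length $2^i$ changes the value at its node by at most $2r_i$. Every node is a 1-Lipschitz function of each child, so the root also changes by at most $2r_i$.

Make the changes one dyadic interval at a time. The total is at most $4\sum_I\sum_{2^i\le|I|}r_i$, and (9) completes the proof. ∎

## B Proof of Theorem 3

We first analyze $\mathrm{Fit}$ on one class, uniformly over contaminations. We then use this analysis twice, for single streams and for the estimated groups.

Two known tools are needed, and both are proved in Section D for completeness. The first is the filter guarantee (cf. Zhu, Jiao and Steinhardt, 2020). The second adapts to dependent vectors an argument of Charikar, Steinhardt and Valiant (2017), which uses the barrier method of Batson, Spielman and Srivastava (2012). In both, $0<p<1/2$.

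**Lemma 3.** *Suppose that $|G|\ge(1/2+p)J$ and $J^{-1}\sum_{j\in G}(V_j-g)(V_j-g)^\top\preceq\sigma^2I$. Then the filter at level $\sigma$ returns a point within $2\sigma/p$ of $g$.*

**Lemma 4.** *Let $X_1,\dots,X_J\in\mathbb R^H$ be adapted, with conditional second-moment matrices at most $I$, and let $J\ge H$. With probability at least $1-e^{-2p^2J}$, there is a set $G$ with $|G|\ge(1-2p)J$ and $J^{-1}\sum_{j\in G}X_jX_j^\top\preceq(4/p)I$.*

We now fix the tuning constants. Put

$$\bar\eta=\frac{\eta_{\max}+1/2}2,\quad p=\frac{1/2-\bar\eta}6,\quad lr=\frac\alpha{\beta^2},\quad\theta=\frac{1-\sqrt{1-\alpha^2/\beta^2}}3,\quad\varsigma=\frac{p\theta}{6\,lr}.$$

Take $b_0$ from (S3) with $\vartheta=p\varsigma$, and put

$$A=\max\Big\{b_0\rho_0^2,\ \frac{16(\sigma_0^2+1)}{p\varsigma^2}\Big\}.$$

Choose $a\ge\max\{8,4\beta\sqrt{2A}\}$ with $\nu(a)\le p\varsigma^2/(16\beta^2)$. None of these constants depends on $c_0$. Note that $b_0\le b_t\le2A/\rho_t^2$.

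**Proposition 1.** *Take independent clean streams of one class, with $Q$ periods in total and $L\ge b_0$. For $u\ge1$ there is an event of probability at least $1-e^{-u}$, determined by these streams and the rounding variables, on which the following holds.*

*Run $\mathrm{Fit}$ on any input whose score functions agree with the clean ones outside a family $\mathcal I=\mathcal I_1\sqcup\mathcal I_2$ of integer intervals with $\sum_{I\in\mathcal I}|I|\le\bar\eta Q$. Then $\|B^{(t)}-B^*\|\le\rho_t+C\epsilon$ for all $t$, where*

$$\epsilon=\sqrt{\frac{H+u}Q}+\frac{\sqrt H}Q\sum_{I\in\mathcal I_1}\psi(|I|)+\sqrt{\frac{|\mathcal I_2|}Q}.$$

*In particular, the final iterate has error at most $C\epsilon$.*

**Proof.** *Step 1: the event.* Let $\mathcal N_0=\{B^{(0)}\}$. For $t\ge1$, take the lattice points of $\mathrm{Rd}_{t-1}$ within $\rho_t$ of $B^*$, and let $\mathcal N_t$ consist of their projections onto $\Theta$. These sets are nonrandom and lie within $\rho_t$ of $B^*$. The corresponding lattice cubes are disjoint and fit in a ball of radius $2\rho_{t-1}$. The unit ball has volume at most $(2\pi e/H)^{H/2}$, so $|\mathcal N_t|\le(9/\theta)^H$.

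Let $C_1$ be a large constant, and consider the steps with $\rho_t\ge C_1\sqrt{(H+u)/Q}$. At these steps $J_t\ge Q\rho_t^2/(4A)\ge H$. For $B\in\mathcal N_t$, the bound in Theorem 1 is at most $(p\varsigma^2\rho_t^2/4)I$. By Lemma 4, outside an event of probability $e^{-2p^2J_t}$, we can discard at most $2pJ_t$ blocks so that the others satisfy

$$\frac1{J_t}\sum_j\big(V_j^\circ(B)-\bar g_j(B)\big)\big(V_j^\circ(B)-\bar g_j(B)\big)^\top\preceq\varsigma^2\rho_t^2I.\tag{11}$$

We require this for all these steps and all $B\in\mathcal N_t$. We also require the event of (S3) at each of these steps. The failure probability is at most

$$\sum_t\big\{(9/\theta)^He^{-2p^2J_t}+e^{-J_t}\big\}.$$

If $t$ lies $i$ steps before the last step considered, then $J_t\ge C_1^2(H+u)(1-\theta)^{-2i}/(4A)$. The sum is therefore at most $e^{-u}$ for large $C_1$.

*Step 2: one gradient.* Work on this event. Suppose that $\rho_t\ge C_1\epsilon$ and $B=B^{(t)}\in\mathcal N_t$, and drop the index $t$. Then $J\ge C_1^2(H+u+|\mathcal I_2|)/(4A)$.

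First discard every block that lies inside an interval of $\mathcal I$, or that contains an endpoint of an interval of $\mathcal I_2$. For large $C_1$, their number is at most

$$\bar\eta(J+1)+2|\mathcal I_2|\le(\bar\eta+p)J.$$

The remaining blocks meet no interval of $\mathcal I_2$, and each interval of $\mathcal I_1$ meets at most two of them. By Theorem 2 and (9), their observed block scores $V_j$ satisfy

$$\sum_j\|V_j-V_j^\circ\|\le\frac{C\sqrt H}b\sum_{I\in\mathcal I_1}\psi(|I|)\le2C\epsilon J\le p\varsigma\rho J,$$

again for large $C_1$. Discard the at most $pJ$ of them with $\|V_j-V_j^\circ\|>\varsigma\rho$. By (S3), at most $pJ$ blocks have $\|\bar g_j(B)-g(B)\|>\varsigma\rho$, and we discard these too. Finally discard the blocks excluded from (11).

At least $(1-\bar\eta-5p)J=(1/2+p)J$ blocks remain. For them, write

$$V_j-g=(V_j-V_j^\circ)+(V_j^\circ-\bar g_j)+(\bar g_j-g).$$

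Each of the three terms, taken as the rows of a matrix, gives operator norm at most $\varsigma\rho\sqrt J$. Lemma 3 thus applies with $\sigma=3\varsigma\rho$ and yields

$$lr\cdot\|\hat g-g(B)\|\le\theta\rho.\tag{12}$$

*Step 3: contraction.* By (S1),

$$\|B+lr\cdot g(B)-B^*\|\le\sqrt{1-\alpha^2/\beta^2}\,\rho=(1-3\theta)\rho,\qquad\|lr\cdot g(B)\|\le\rho.$$

The second inequality shows that $\Pi_\rho$ does not increase the error in (12). Rounding adds at most $\theta\rho/2$. The lattice point in (6) is therefore within $(1-\theta)\rho$ of $B^*$, so $B^{(t+1)}\in\mathcal N_{t+1}$.

Let $t_*$ be the first step with $\rho_{t_*}<C_1\epsilon$. By induction, $\|B^{(t)}-B^*\|\le\rho_t$ for $t\le t_*$. Whatever the data, step $t$ moves the iterate by at most $2\rho_t$. All later iterates therefore have error at most $(1+2/\theta)C_1\epsilon$. ∎

**Proof of Theorem 3.** A window $W$ meets at most $|W|/T+2$ periods. A score depends on at most two consecutive periods. Hence $W$ affects an interval $I_W$ of scores with

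$$|I_W|\le|W|/T+3\le3\ell_W,\qquad\psi(|I_W|)\le C\psi(\ell_W),\tag{13}$$

where the last bound uses (9).

*Step 1: single streams.* Choose $c_0$ so small that

$$\eta_{\max}+3c_0+6c_0/\pi_{low}\le\bar\eta,\qquad 2c_0<\pi_{low}/2.$$

Apply Proposition 1 to each clean stream with $u=3cL$, placing all intervals in $\mathcal I_2$. If stream $n$ is regular and its event holds, then

$$\|\check B_n-B_k^*\|\le C\big(\sqrt{H/L+3c}+\sqrt{c_0}\big)\le d/10,$$

where $k$ is its class. The last inequality holds for small $c$ and $c_0$ and large $L/H$. Call a stream *accurate* if its estimate is within $d/10$ of its target.

By Markov's inequality, with probability at least $1-e^{-cL}$, at most $Ne^{-2cL}$ of these $N$ events fail. Let $N_{irr}$ be the number of irregular streams. Then the number of inaccurate streams is at most

$$N_{irr}+Ne^{-2cL}\le2c_0N<N'.\tag{14}$$

*Step 2: labels.* Every class has at least $N'$ accurate streams. They are all cores and are joined to one another. By (14), every core is joined to an accurate stream, so its estimate lies within $3d/10$ of some $B_k^*$. Cores near different targets are at least $2d/5$ apart and are not joined.

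There are thus exactly $K$ components, and $\hat{\mathcal C}_k\triangle\mathcal C_k$ contains only inaccurate streams. This proves the assertions about labels.

*Step 3: a coupling.* The groups depend on the data, so Proposition 1 does not apply to them directly. Condition on the clean data, the observed data and the first two stages of the algorithm.

Order $\hat{\mathcal C}_k\cap\mathcal C_k$ uniformly. This set has at least $N'$ elements. To add an element to a uniform ordering, append it and swap it with a uniformly chosen position, possibly its own. The result is uniform, and at most one earlier position changes.

Adding $\hat{\mathcal C}_k\setminus\mathcal C_k$ in this way gives the ordering used by the algorithm. Separately, adding $\mathcal C_k\setminus\hat{\mathcal C}_k$ gives an ordering of $\mathcal C_k$. The two orderings differ in at most $|\hat{\mathcal C}_k\triangle\mathcal C_k|$ of their first $N'$ positions. If the event of Step 1 fails, simply order $\mathcal C_k$ uniformly.

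The ordering of $\mathcal C_k$ is uniform given the data, and hence independent of them. Its first $N'$ clean streams are therefore independent with the law of class $k$. We apply Proposition 1 to these streams, with $Q=N'L$. The resulting $K$ events hold together with probability at least $1-Ke^{-u}$.

*Step 4: the affected intervals.* At a position where both orderings have the same regular stream, use the intervals $I_W$ of that stream. At every other position, use one interval of length $L$. By (14), there are at most $2N_{irr}+Ne^{-2cL}\le3c_0N$ such whole-stream intervals. By (13), the total length of all the intervals is at most

$$(\eta_{\max}+3c_0+6c_0/\pi_{low})Q\le\bar\eta Q.$$

Take a minimizing division in (7), and assign each $I_W$ to $\mathcal I_1$ or $\mathcal I_2$ accordingly. Let $N_2$ count the irregular streams having a window in $\mathcal W_2$, and let $N_1=N_{irr}-N_2$. Then $N_2\le|\mathcal W_2|$.

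In an irregular stream, $\sum_W\ell_W\ge\min\{c_0,\eta_{\max}\}L$, and each $\ell_W\le L+1$. By (9), $\sum_W\psi(\ell_W)$ over that stream is at least a constant times $\psi(L)$. Hence

$$N_1\psi(L)\le C\sum_{W\in\mathcal W_1}\psi(\ell_W).$$

Put $2N_1$ of the whole-stream intervals in $\mathcal I_1$, or all of them if there are fewer. Put the rest in $\mathcal I_2$. Then

$$\sum_{I\in\mathcal I_1}\psi(|I|)\le C\sum_{W\in\mathcal W_1}\psi(\ell_W),\qquad|\mathcal I_2|\le3|\mathcal W_2|+Ne^{-2cL}.$$

Since $Q\ge\pi_{low}NL/2$, Proposition 1 gives (8). If $N\le e^{cL}$, then $Ne^{-2cL}<1$. No event fails in Step 1 in that case, and the term $Ne^{-2cL}$ can be omitted. ∎

**Proof of Corollary 1.** For (a), take $\mathcal W_2=\mathcal W$. For (b), take $\mathcal W_1=\mathcal W$ and use $\psi(\ell)\le C\ell$.

For (c), (9) gives $\psi(\ell)\le C\sqrt{\ell_0}(1+\ell/\ell_0)$. Also $\sum_W\ell_W\le N(m+\eta L)=Nm\ell_0$. Hence $\sum_W\psi(\ell_W)\le CNm\sqrt{\ell_0}$, and we take $\mathcal W_1=\mathcal W$.

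For (d), the first bound follows from $|\mathcal W|\le NL\omega$. For the second, let $\mathcal W_2=\{W:\ell_W>\omega^{-2}\}$, so that $|\mathcal W_2|\le NL\omega^2$. Every other window satisfies $\psi(\ell_W)\le C\sqrt{\ell_W\operatorname{LL}(L\wedge\omega^{-1})}$. ∎

## C Proof of Theorem 4

The iterated logarithm comes from the following lemma. It was suggested by the exact variation of Brownian paths found by Taylor (1972).

**Lemma 5.** *If a martingale with $X_0=0$ satisfies $|X_j-X_i|\le\sqrt{j-i}$ almost surely for all $0\le i<j\le n$, then $\mathbb EX_n^2\le Cn/\operatorname{LL}(n)$, where $C$ is absolute.*

It suffices to prove each term of the lower bounds separately. In the bin basis, $\|B-B'\|^2=T^{-1}\int_0^T(\lambda_B-\lambda_{B'})^2$.

**The sampling term.** We use Assouad's argument, without contamination. Give each bin the rate $\tau$ or $\tau+\delta$ by an independent fair coin, where $\delta=c\sqrt{H/(NL)}$. Changing one bin gives Kullback–Leibler divergence at most $NLT\delta^2/(H\tau)$. For small $c$, the total variation distance is at most $0.2$.

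Round any estimator to the nearer rate in each bin. It errs in each bin with probability at least $0.4$. It therefore errs in at least $H/5$ bins with probability at least $1/4$, and then $\|\hat B-B^*\|^2\ge\delta^2/20$.

**A common reduction.** For each remaining term we construct two parameters, with contaminations under which the observed laws coincide. For a small constant $c'$, the constructions obey the following bounds in every stream.

- In part (a), the expected number of windows is at most $c'm$, and their expected total length is at most $c'\eta T_0$.
- In part (b), $\mathbb E\sum_W\sqrt{\ell_W}\le c'\omega L$, and the expected total length is at most $c'\eta_{\max}T_0$.

By Markov's inequality, a stream is irregular with probability at most $2c'$. The budgets or Assumption 5 thus fail with probability at most $2c'+2c'/c_0$, which is at most $0.1$ for small $c'$.

Let the adversary do nothing when they would fail. The two observed laws are then within total variation distance $0.2$. Under one of them, any estimator has error at least half the distance between the parameters with probability at least $0.4$.

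**The terms $m/L$ and $\min\{\sqrt\omega,\omega\sqrt H\}$.** Use the insertion of Section 2.4 with sufficiently short windows. In part (a), take $\delta=cm/L$. This makes the constant rates $\tau$ and $\tau+\delta$ indistinguishable.

In part (b), insert only in $j=\lceil\omega H\rceil$ of the bins, at rate $\delta=c\omega H/j\le c$. The expected number of windows per stream is $c\omega LT$, and each has $\ell_W\le2$. The distance between the parameters is $c\omega\sqrt{H/j}$, which has order $\min\{\sqrt\omega,\omega\sqrt H\}$.

**The term $\sqrt{\eta m/L}$.** If $m>\eta L$, this term is smaller than $m/L$. Otherwise put $b=\lfloor\eta L/m\rfloor$, and cut every stream into at most $2L/b$ blocks of at most $b$ periods. We use the mixture construction of Chen, Gao and Ren (2018) and Qiao and Valiant (2018).

Let $\varepsilon=c\eta$ and $\delta=\varepsilon\sqrt{\tau/(bT)}$. By Pinsker's inequality, the laws $P,P'$ of a block at rates $\tau,\tau+\delta$ are within total variation distance $\varepsilon$. The measure $(1-\varepsilon)(P\vee P')$ therefore has mass at most one, and some probability measure dominates it. Hence there are laws $P_1,P_1'$ with

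$$(1-\varepsilon)P+\varepsilon P_1=(1-\varepsilon)P'+\varepsilon P_1'.$$

Make each block a window independently with probability $\varepsilon$, and refill it from $P_1$ or $P_1'$ respectively. The observed laws coincide. In each stream the expected length is $c\eta T_0$, and the expected number of windows is at most $4cm$. Finally, $\delta$ has order $\sqrt{\eta m/L}$.

In both constructions for part (a), the windows are independent of the clean events. The number of windows in a stream is Poisson or binomial, with mean at most $e^{-2}m$ for small $c$. By Chernoff's bound it exceeds $m$ with probability at most $e^{-m}$. A stream with at most $m$ windows also obeys the length budget. If $m\ge\log(10N)$, the adversary can therefore cancel its changes stream by stream, and it cancels any with probability at most $0.1$. This completes part (a).

**The iterated logarithm.** Let $b_*=\lfloor L\wedge\omega^{-1}\rfloor$. Cut each stream into blocks whose numbers of periods lie in $[b_*,2b_*)$. Consider a block of $b$ periods. For vectors of period counts $x,x'\in\mathbb Z_{\ge0}^b$, define

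$$\Delta(x,x')=\min\sum_I\sqrt{|I|},$$

where the minimum is over families of intervals covering $\{l:x_l\ne x_l'\}$. This is a bounded metric. Since the square root is subadditive, a minimizing family can be taken disjoint.

Let $F$ be 1-Lipschitz for $\Delta$, and let the $x_l$ be independent Poisson variables of mean $\Lambda$. Resampling $x_{i+1},\dots,x_j$ changes $F$ by at most $\sqrt{j-i}$. The centered Doob martingale of $F$ therefore satisfies the hypothesis of Lemma 5, and $\operatorname{Var}_\Lambda F\le Cb/\operatorname{LL}(b)$. Consequently,

$$\Big|\frac d{d\Lambda}\mathbb E_\Lambda F\Big|=\frac{|\operatorname{Cov}_\Lambda(F,\sum_lx_l)|}\Lambda\le\frac{Cb}{\sqrt{\Lambda\operatorname{LL}(b)}}.$$

Integrate from $\Lambda=\tau T$ to $(\tau+\delta)T$, where $\delta=c\omega\sqrt{\operatorname{LL}(b_*)}$. For small $c$ we have $\tau+\delta\le\Omega$. Kantorovich–Rubinstein duality says that the least value of $\mathbb E\Delta(x,x')$ over couplings equals the supremum of the difference of means over 1-Lipschitz functions. So the two count vectors have a coupling with

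$$\mathbb E\Delta(x,x')\le Cc\,\omega b.$$

Under rate $\tau$, the adversary reads $x$ and draws $x'$ from this coupling, independently in each block. It uses a minimizing family as its windows. In each period with $x_l\ne x_l'$, it replaces the events by $x_l'$ independent uniform points. The result is exactly a Poisson stream of rate $\tau+\delta$. Under rate $\tau+\delta$, the adversary does nothing.

We have $\ell_W\le2|I|$ and $|I|\le\sqrt{2b_*}\sqrt{|I|}$. In each stream, therefore,

$$\mathbb E\sum_W\sqrt{\ell_W}\le Cc\,\omega L,\qquad\mathbb E\sum_W|W|\le Cc\,\omega\sqrt{b_*}\,T_0\le Cc\,T_0.$$

The common reduction applies for small $c$. Since $\operatorname{LL}(b_*)\asymp\operatorname{LL}(L\wedge\omega^{-1})$, this proves part (b). ∎

## D Proof of Supporting Lemmas

**Proof of Lemma 1.** The function $\Phi$ is odd. It is nondecreasing and 1-Lipschitz in each sign. Let $\zeta$ consist of independent fair signs, and put

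$$D_l=\tfrac12\{\Phi(\xi_{<l},1,\zeta_{>l})-\Phi(\xi_{<l},-1,\zeta_{>l})\}\in[0,1],\qquad w_l=\mathbb E_\zeta D_l.$$

Let $F_l=\mathbb E_\zeta\Phi(\xi_{\le l},\zeta_{>l})$. Then $F_{l-1}$ is the average of the two values of $F_l$ at $\xi_l=\pm1$, so $F_l-F_{l-1}=w_l\xi_l$. Sum over $l$, using $F_b=\Phi(\xi)$ and, by oddness, $F_0=0$. ∎

**Proof of Lemma 2.** *Case (P).* The periods are independent and identically distributed. Thus $g_l=g$ is nonrandom, and (S3) is trivial.

Let $\Lambda=\int_0^T\lambda_k^*$. Given $|S_{[l]}|=j$, the points are independent with density $\lambda_k^*/\Lambda$. Also $j\,\mathbb P(|S_{[l]}|=j)=\Lambda\,\mathbb P(|S_{[l]}|=j-1)$. Summing over $1\le j\le M+1$ in (3) gives

$$g(B)=R^{-1}\,\mathbb P(|S_{[l]}|\le M)\,\nabla\mathcal L_k(B).$$

The probability is at least $1/2$ by Markov's inequality. On $\Theta$, the matrix $-\nabla^2\mathcal L_k=\int_0^T\kappa\kappa^\top\lambda_k^*/\lambda_B^2$ has eigenvalues in $[\tau\gamma_-/\Omega^2,\ \Omega\gamma_+/\tau^2]$. Since $\nabla\mathcal L_k(B^*)=0$, (S1) follows with $e_h=|g_h|$.

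For a unit vector $v$, the Cauchy–Schwarz inequality gives

$$\mathbb E\langle v,y_l\rangle^2\le2R^{-2}\{(M+1)\Omega\gamma_+/\tau^2+T\gamma_+\},$$

which is (S2).

*Case (H).* Boundedness of the scores gives (S2). The process $\chi(s)x(s)$ is bounded and predictable, so

$$g_l(B)=\Gamma_l(B^*-B),\qquad\Gamma_l=\frac1R\,\mathbb E\Big[\int_{\text{period }l}\chi\,xx^\top\,\Big|\,\mathcal F_{l-1}\Big].$$

The kernel is supported on $(0,T]$. Hence $\Gamma_l=\Gamma(S_{[l-1]})$ for a bounded, positive semidefinite function $\Gamma$ of the previous period. At the start of a stream, its argument is empty.

Suppose that the previous period is empty. The current period then has no event with probability at least $e^{-\Omega T}$. It has exactly one event, at $s'$, with density at least $\tau e^{-\Omega T-1}$. In both situations $\chi\equiv1$. For $v=(v_1,v_2)$, we obtain

$$v^\top\Gamma(\emptyset)v\ge c\int_0^T\langle v_1,\kappa\rangle^2+c\iint_{0<s'<s<T}\big(\langle v_1,\kappa(s)\rangle+\langle v_2,f(s-s')\rangle\big)^2\,ds\,ds'.$$

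This form is positive definite by linear independence.

We use the representation of Hawkes and Oakes (1974). Immigrants form a Poisson process with the baseline intensity. Each starts an independent cluster, in which every event has children according to the kernel. Since $\bar r<1$, the cluster size $Y$ satisfies $\mathbb EY\le1/(1-\bar r)$ and $\mathbb Ee^{2zY}\le C$ for some constant $z>0$.

Let $\bar\Gamma$ be the mean of $\Gamma$ when immigrants arrive on the whole real line. The number of clusters meeting a given period is Poisson with mean at most $\Omega T/(1-\bar r)$. Hence $\bar\Gamma\succeq e^{-\Omega T/(1-\bar r)}\Gamma(\emptyset)$. Thus (S1) holds with $g(B)=\bar\Gamma(B^*-B)$ and $e_h(B)=C\|B-B^*\|$.

For (S3), remove all clusters with more than $D$ events. Denote the resulting matrices by $\Gamma_l^D$ and $\bar\Gamma^D$. A retained cluster spans at most $(D-1)T$ time units. So $\Gamma_l^D$ depends only on clusters born in the preceding $D$ periods of its stream, and $\mathbb E\Gamma_l^D=\bar\Gamma^D$ except in the first $D$ periods of a stream. Also $\|\bar\Gamma^D-\bar\Gamma\|\le C\,\mathbb E[Y;Y>D]$.

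Put $Q'=bJ$, and let $X$ be the total size of the removed clusters born in the first $Q'$ periods. At most $X$ of these periods have $\Gamma_l\ne\Gamma_l^D$. Therefore

$$\begin{aligned}
\sum_j\Big\|\sum_{l\in\text{block }j}(\Gamma_l-\bar\Gamma)\Big\|\le{}&CX+CD\Big(\frac{Q'}L+1\Big)+CQ'\,\mathbb E[Y;Y>D]\\
&+\sum_j\Big\|\sum_{l\in\text{block }j}(\Gamma_l^D-\mathbb E\Gamma_l^D)\Big\|.
\end{aligned}\tag{15}$$

Fix $\vartheta'>0$. The compound Poisson formula gives $\mathbb Ee^{zX}\le\exp(\Omega TQ'\,\mathbb E[e^{zY};Y>D])$. We can thus choose $D$ so that

$$\mathbb E[Y;Y>D]\le\vartheta',\qquad\mathbb P(X>\vartheta'Q')\le e^{-z\vartheta'Q'/2}.$$

For the last term of (15), fix a matrix entry and one sign for each block. Split the signed sum by the residue of $l$ modulo $D$. Each part is a sum of independent, bounded, centered variables. For $b\ge D$, Hoeffding's inequality and a union bound show that the last term exceeds $H^2\vartheta'Q'$ with probability at most

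$$H^2\,2^JD\exp(-c\vartheta'^2Q'/D).$$

For large $b$, the two failure probabilities sum to at most $e^{-J}$, uniformly in $J\ge1$. Outside these events, (15) is at most $CQ'(\vartheta'+D/L+D/b)$. Taking $\vartheta'$ small and then $b_0$ large proves (S3). ∎

**Proof of Lemma 3.** Let $x=J^{-1}\sum_{j\in G}c_j$ and $y=J^{-1}\sum_{j\notin G}c_j$. Initially $x-y\ge2p$. We show that every round preserves this inequality.

In a round, let $P_1=J^{-1}\sum_{j\in G}c_jz_j$ and $P_2=J^{-1}\sum_{j\notin G}c_jz_j$. Let $\mu$ be the weighted mean of $\langle v,V_j-\bar V\rangle$ over $G$. The weighted mean over all indices is zero, so $x|\mu|\le\sqrt{yP_2}$ by the Cauchy–Schwarz inequality. The weighted sum of squares of $G$ about its own mean, divided by $J$, is at most $\sigma^2$. Hence

$$P_1\le\sigma^2+x\mu^2\le\sigma^2+(y/x)P_2\le\sigma^2+(1-2p)P_2.$$

If $P_1>P_2$, this gives $\|\Sigma\|=P_1+P_2<\sigma^2/p$, and the filter would have stopped. Thus $P_1\le P_2$. The round removes no more weight from $G$ than from its complement, as required.

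At termination $x\ge2p$. For every unit vector $v$, the triangle inequality in the weighted $\ell_2$ norm on $G$ gives

$$\sqrt x\,|\langle v,\bar V-g\rangle|\le\sigma/\sqrt p+\sigma.$$

The claim follows. ∎

**Proof of Lemma 4.** Put $z_j=2(H+j)/p$. We accept or reject the vectors in order, and let $\Sigma_j$ be the sum of $X_iX_i^\top$ over accepted $i\le j$. We maintain

$$\Sigma_j\prec z_jI,\qquad\operatorname{tr}(z_jI-\Sigma_j)^{-1}\le p/2,\tag{16}$$

which holds for $j=0$. At step $j$, put

$$P=(z_jI-\Sigma_{j-1})^{-1},\qquad D=\operatorname{tr}(z_{j-1}I-\Sigma_{j-1})^{-1}-\operatorname{tr}P\ge(2/p)\operatorname{tr}P^2.$$

Accept $X_j$ if $X_j^\top P^2X_j/D+X_j^\top PX_j<1$. In that case $X_j^\top PX_j<1$, so $\Sigma_j\prec z_jI$. The Sherman–Morrison formula gives

$$\operatorname{tr}(z_jI-\Sigma_j)^{-1}=\operatorname{tr}P+\frac{X_j^\top P^2X_j}{1-X_j^\top PX_j}\le\operatorname{tr}P+D\le p/2.$$

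Rejection also preserves (16).

The acceptance statistic has conditional mean at most $\operatorname{tr}P^2/D+\operatorname{tr}P\le p$. Each rejection therefore has conditional probability at most $p$. By the Azuma–Hoeffding inequality, more than $2pJ$ rejections occur with probability at most $e^{-2p^2J}$. Finally, $z_J\le4J/p$. ∎

**Proof of Lemma 5.** Let $v(n)\le1$ be the supremum of $\mathbb EX_n^2/n$ over all martingales satisfying the hypothesis. Fix integers $j\ge2$ and $b\ge1$, and take such a martingale of length $j^2b$. For $1\le i\le j^2$, put

$$D_i=\frac{X_{ib}-X_{(i-1)b}}{\sqrt b},\qquad q_i=\mathbb E[D_i^2\mid\mathcal F_{(i-1)b}].$$

Then $|D_i|\le1$ and $|\sum_iD_i|\le j$. Also $q_i\le v(b)$ almost surely, because a segment conditioned on any past event of positive probability again satisfies the hypothesis. In particular $v(j^2b)\le v(b)$.

We use $e^x\ge1+x+x^2/3$ on $[-1,1]$, and $1+q/3\ge e^{q/4}$ on $[0,1]$. They give $\mathbb E[e^{D_i-q_i/4}\mid\mathcal F_{(i-1)b}]\ge1$. With $q=\sum_iq_i$, it follows that $\mathbb E\exp(\sum_iD_i-q/4)\ge1$, and hence $\mathbb Ee^{-q/4}\ge e^{-j}$. Therefore

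$$\mathbb P(q\le8j)\ge e^{-j}-e^{-2j}\ge e^{-j}/2.$$

Suppose that $v(b)\ge16/j$. Then $8j\le j^2v(b)/2$, while always $q\le j^2v(b)$. Since $\mathbb EX_{j^2b}^2=b\,\mathbb Eq$, we obtain

$$v(j^2b)\le(1-e^{-j}/4)\,v(b).$$

Iterating $r=\lceil4je^j\rceil$ times from $b=1$ gives $v(j^{2r})\le\max\{16/j,e^{-j}\}=16/j$.

For large $n$, take $j=\lfloor\frac12\log\log n\rfloor$. Then $b=j^{2r}\le\sqrt n$. Cut $\{1,\dots,n\}$ into blocks of length $b$ and one shorter block. Orthogonality of the increments gives

$$v(n)\le v(b)+b/n\le16/j+n^{-1/2}.$$

The finitely many remaining values of $n$ are covered by $v(n)\le1$. ∎
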